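# A short convergence proof for the Newton projection method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Qu, Wang and Xiu proved that their Newton projection method for the split feasibility problem, with suitable parameters, converges whenever the merit function has a minimizer on the constraint set. They also proved that the rate is superlinear if the limit is a regular solution and four local assumptions hold. We give a shorter, self-contained proof of both results. It is built on one identity for the inexact Newton step, evaluated at the current iterate, at the limit and at the Newton point. Regularity is used once, to bound the error by the natural residual. The rate then follows from this bound and from the assumption that a linearization modulus of the projection tends to zero. The assumption that the subproblem solutions converge is not needed.

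**Keywords** Split feasibility problem · Newton projection method · Regular solution · Error bound · Global and superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C25 · 65K05

## 1 Introduction

Let $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A$ be a real $m\times n$ matrix. The split feasibility problem (SFP) asks for a point $x$ with
$$x\in C,\qquad Ax\in Q .$$
It was introduced by Censor and Elfving [1] and serves as a model in signal and image recovery.

Byrne's CQ algorithm [2,3] solves the SFP by gradient projection on a convex merit function. To obtain a faster rate, Qu, Wang and Xiu [4] designed a Newton projection method, following the hybrid methods of Solodov and Svaiter [5,6]. They established global convergence [4, Theorem 3.7]. Their main result [4, Theorem 4.5] gives superlinear convergence to a regular solution under four assumptions (A1)–(A4), recalled in Sect. 4. Its proof compares three perturbed variational inequalities through several long chains of estimates. We know of no other proof.

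Another line of work derives fast convergence from an error bound. One shows that the step is of the order of the current error, and then that the next residual is of smaller order. This pattern was used by Yamashita and Fukushima [7] for the Levenberg–Marquardt method, by Zhou and Toh [8] for a Solodov–Svaiter method for monotone equations, and in [9–11] for proximal Newton methods; see especially Lemmas 2.1 and 2.2 of Lee and Wright [11]. Those results concern unconstrained equations or differentiable mappings. The method of [4] combines a constraint, a nonsmooth gradient, an acceptance test and a hyperplane projection.

The purpose of this paper is to prove the two theorems of [4] more simply, with the same algorithm and parameter ranges. We borrow the error bound pattern just described and the separation argument of [4–6]. The simplification has three sources.

1. One identity, (3.7) below, gives the residual estimate, the bound on the step and the form of the projection direction.
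2. Regularity is applied once, at a point that does not depend on the Newton subproblem. Assumption (A1), which in [4] places the Newton point in the neighborhood of regularity, therefore disappears.
3. Both parts of the global theorem follow from one telescoping sum. There is no separate limit argument for each type of iteration and no truncation of $C$.

No lemma of [4] is assumed, and the two theorems use only the standard facts recalled in Sect. 2.

Section 2 describes the merit function. Section 3 states the algorithm and proves global convergence. Section 4 proves the rate theorem and then notes two extensions. Section 5 concludes.

## 2 The merit function and its properties

Define
$$f(x)=\tfrac12\|Ax-P_Q(Ax)\|^2,\qquad g(x)=A^T\big(Ax-P_Q(Ax)\big),$$
where $P_D$ is the Euclidean projection onto a nonempty closed convex set $D$. The function $f$ is convex and differentiable with gradient $g$ [3]. Put $X^*=\arg\min_{x\in C}f(x)$. If the SFP is solvable, then $X^*$ is its solution set.

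The normal cone to $D$ at $w\in D$ is $N_D(w)=\{\nu:\langle \nu,u-w\rangle\le0\ \text{for all } u\in D\}$. It is empty for $w\notin D$. The next proposition is classical.

**Proposition 2.1** *The maps $P_D$ and $I-P_D$ are nonexpansive, and $w=P_D(a)$ if and only if $a-w\in N_D(w)$. For $u\in D$,*
$$\|P_D(a)-u\|^2\le\|a-u\|^2-\|a-P_D(a)\|^2 .$$

**Proposition 2.2** ([12]) *Every matrix in Clarke's generalized Jacobian $\partial P_Q(a)$ is symmetric and positive semidefinite, with norm at most $1$.*

By Proposition 2.1, $g$ is Lipschitz with constant $\|A\|^2$. The natural residual $r(x)=x-P_C(x-g(x))$ is continuous, and
$$x\in X^*\iff -g(x)\in N_C(x)\iff r(x)=0. \tag{2.1}$$

**Proposition 2.3** *If $\nu\in N_C(w)$, then $\|r(u)\|\le2\|u-w\|+\|g(u)+\nu\|$ for all $u\in\mathbb R^n$.*

*Proof* Since $w=P_C(w+\nu)$, we have $r(u)=u-w+P_C(w+\nu)-P_C(u-g(u))$. Now use the nonexpansiveness of $P_C$. □

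## 3 The algorithm and its global convergence

Given $x^k\in C$, a positive semidefinite matrix $G_k$ and $\mu_k>0$, let $\varphi_k(z)=g(x^k)+(G_k+\mu_kI)(z-x^k)$. The Newton subproblem is to find $z\in C$ with
$$-\varphi_k(z)\in N_C(z). \tag{3.1}$$
The following is Algorithm 3.1 of [4], where our $w^k$ is denoted by $y_C^k$.

**Algorithm 3.1**

*Step 0.* Fix $x^0\in C$, $\eta,\alpha,\beta\in(0,1)$ and $\rho\in(0,\eta)$. Put $k=0$.

*Step 1.* Select $\mu_k>0$ and a positive semidefinite $V_k$ with $\|V_k\|\le1$. Put
$$G_k=A^T(I-V_k)A,\qquad M_k=\|g(x^k)\|+\|G_k\|+2\mu_k+1,$$
and select $\rho_k\in(0,\rho/M_k]$. Find an approximate solution $z^k\in C$ of (3.1) for which $w^k=P_C(z^k-\varphi_k(z^k))$ and $e^k=z^k-w^k$ satisfy
$$\|e^k\|\le\rho_k\mu_k\|z^k-x^k\|\min\{\|z^k-x^k\|,1\}. \tag{3.2}$$
Stop if $z^k=x^k$.

*Step 2.* Put $p^k=P_Q(Aw^k)-P_Q(Ax^k)-V_kA(w^k-x^k)$. If
$$\langle p^k,A(x^k-w^k)\rangle\le(1-\eta)\mu_k\|x^k-w^k\|^2, \tag{3.3}$$
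put $y^k=w^k$, $\hat p^k=g(w^k)-\varphi_k(z^k)+e^k$ and $\lambda_k=1$, and skip Step 3.

*Step 3.* Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with
$$\|g(x^k+\lambda(z^k-x^k))-g(x^k)\|\le\alpha(1-\rho)\mu_k\|z^k-x^k\|. \tag{3.4}$$
Put $y^k=x^k+\lambda_k(z^k-x^k)$ and $\hat p^k=g(y^k)$.

*Step 4.* Put
$$\hat x^k=x^k-\frac{\langle\hat p^k,x^k-y^k\rangle}{\|\hat p^k\|^2}\,\hat p^k,\qquad x^{k+1}=P_C(\hat x^k).$$
Increase $k$ by one and return to Step 1.

**Remark 3.2** The matrix $G_k$ is positive semidefinite and $\|G_k\|\le2\|A\|^2$. Thus (3.1) has an exact solution, which satisfies (3.2). The requirement $z^k\in C$ ensures $y^k\in C$. It is implicit in [4], where it is used in the proofs of Lemma 3.5 and Theorem 3.7. Condition (3.4) holds as soon as $\|A\|^2\lambda\le\alpha(1-\rho)\mu_k$, so
$$\lambda_k=1\quad\text{or}\quad\|A\|^2\lambda_k>\alpha\beta(1-\rho)\mu_k. \tag{3.5}$$
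If the algorithm stops, then $r(x^k)=e^k=0$ and $x^k\in X^*$. As in [4], we assume from now on that it does not stop.

Within a single iteration we omit the index $k$, except on $\rho_k$ and $M_k$. Put $\nu=e-\varphi(z)$, and denote the linearization error of $g$ at $x=x^k$ by
$$E(u)=g(u)-g(x)-G(u-x)=-A^T\big[P_Q(Au)-P_Q(Ax)-VA(u-x)\big].$$
The direction in Step 2 is then $\hat p=g(w)+\nu$, and the test (3.3) reads
$$\langle E(w),w-x\rangle\le(1-\eta)\mu\|x-w\|^2. \tag{3.6}$$

**Lemma 3.3** *We have $\nu\in N_C(w)$. Moreover, there is a vector $b$ with $\|b\|\le\rho_kM_k\,\mu\|x-w\|\le\rho\mu\|x-w\|$ such that*
$$g(u)+\nu=\mu(x-w)+G(u-w)+E(u)+b\qquad\text{for all }u\in\mathbb R^n. \tag{3.7}$$

*Proof* The first claim holds because $\nu=(z-\varphi(z))-w$. Substituting $z=w+e$ in $\varphi(z)$ gives (3.7) with $b=(I-G-\mu I)e$. By (3.2) and $\rho_kM_k<1$,
$$M_k\|e\|\le\rho_kM_k\,\mu\|z-x\|\le\rho_kM_k\,\mu\|x-w\|+\mu\|e\|.$$
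Hence $\|b\|\le(M_k-\mu)\|e\|\le\rho_kM_k\,\mu\|x-w\|$. □

For $u=w$, identity (3.7) exhibits $w$ as an inexact proximal point, which is the viewpoint of [5,6]. The next two lemmas are the separation estimates of [4, Lemmas 3.2, 3.3 and 3.5]. In the second we allow comparison points that need not be minimizers.

**Lemma 3.4** *Let $d=z-x$ and $c=\min\{\eta-\rho,(1-\alpha)(1-\rho)/4\}$. Then*
$$-\langle g(x),d\rangle\ge(1-\rho)\mu\|d\|^2, \tag{3.8}$$
$$\langle\hat p,x-y\rangle\ge c\lambda\mu\|x-w\|^2>0. \tag{3.9}$$
*In particular, $x\notin X^*$, and $\hat p\ne0$, so Step 4 is well defined.*

*Proof* As $x\in C$, we have $0\ge\langle\nu,x-w\rangle=\langle e-\varphi(z),e-d\rangle$. Together with (3.2), this gives
$$\langle\varphi(z),d\rangle\le\langle\varphi(z)+d,e\rangle\le M_k\max\{1,\|d\|\}\,\|e\|\le\rho\mu\|d\|^2 .$$
The left side is at least $\langle g(x),d\rangle+\mu\|d\|^2$, which proves (3.8).

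Since $\rho_k\mu\le1/2$, we have $\|e\|\le\|d\|/2$, and so $0<\|x-w\|\le2\|d\|$. If the test (3.6) holds, then (3.7) with $u=w$ gives $\langle\hat p,x-y\rangle\ge(\eta-\rho)\mu\|x-w\|^2$. Otherwise, (3.4) and (3.8) give
$$\langle\hat p,x-y\rangle=-\lambda\langle g(y),d\rangle\ge\lambda(1-\alpha)(1-\rho)\mu\|d\|^2 .$$
In both cases (3.9) follows. □

**Lemma 3.5** *If $u\in C$ and $f(u)\le f(y^k)$, then*
$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\|x^k-\hat x^k\|^2 .$$

*Proof* In both Step 2 and Step 3 we have $\hat p-g(y)\in N_C(y)$. By convexity,
$$\langle\hat p,u-y\rangle\le\langle g(y),u-y\rangle\le f(u)-f(y)\le0 .$$
So $u$ lies in the halfspace $\{a:\langle\hat p,a-y\rangle\le0\}$. By (3.9), $\hat x$ is the projection of $x$ onto this halfspace. Apply Proposition 2.1 to the halfspace and then to $C$. □

We can now prove Theorem 3.7 of [4].

**Theorem 3.6** *Let $\{x^k\}$ be generated by Algorithm 3.1.*

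1. *For every $u\in X^*$, the sequence $\{\|x^k-u\|\}$ is nonincreasing. In particular, $\{x^k\}$ is bounded if $X^*\ne\emptyset$.*
2. *If $\{x^k\}$ is bounded and $\|r(x^k)\|\le\mu_k\le M$ for some constant $M$ and all large $k$, then $X^*\ne\emptyset$ and $\{x^k\}$ converges to a point of $X^*$.*

*Proof* Part 1 follows from Lemma 3.5, because $y^k\in C$.

For part 2, suppose that $\liminf_k\|r(x^k)\|>0$. Then $\mu_k$ is bounded away from zero, and by (3.5) so is $\lambda_k$. The same is true of $\|x^k-w^k\|$, since Proposition 2.3 and (3.7) with $u=x$ give
$$\|r(x)\|\le(2+\|G\|+2\mu)\|x-w\|.$$
By (3.8), $\{z^k\}$ is bounded, and hence so are $\{w^k\}$, $\{y^k\}$ and $\{\hat p^k\}$. It follows from (3.9) that
$$\|x^k-\hat x^k\|=\langle\hat p^k,x^k-y^k\rangle/\|\hat p^k\|$$
is bounded away from zero. Now let $u$ minimize $f$ over the closure of $\{y^k:k\ge0\}$, a compact subset of $C$. Lemma 3.5 applies to this $u$ for every $k$. Summing gives $\sum_k\|x^k-\hat x^k\|^2\le\|x^0-u\|^2$, a contradiction.

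Thus $\{x^k\}$ has a cluster point $x^*$ with $r(x^*)=0$, that is, $x^*\in X^*$. By part 1, the whole sequence converges to $x^*$. □

## 4 Convergence rate analysis

Throughout this section we work in the setting of [4, Sect. 4]. Assume $X^*\ne\emptyset$, fix $t\in(0,1)$, and choose
$$V_k\in\partial P_Q(Ax^k),\qquad\rho_k\to0,\qquad\mu_k=\max\{\|r(x^k)\|,S_k^{\,t}\}, \tag{4.1}$$
where
$$S_k=\sup_{0<\|v\|\le\|r(x^k)\|^t}\frac{\|P_Q(Ax^k+v)-P_Q(Ax^k)-V_kv\|}{\|v\|}.$$
This choice of $V_k$ is admissible by Proposition 2.2. Since $\{x^k\}$ is bounded and $S_k\le2$, the sequence $\{\mu_k\}$ is bounded. Theorem 3.6 therefore gives $x^k\to x^*\in X^*$. Write
$$\delta_k=\|x^k-x^*\|,\qquad r^k=r(x^k).$$
Both tend to zero, and neither vanishes, by Lemma 3.4.

Fix $V^*\in\partial P_Q(Ax^*)$ and put $G^*=A^T(I-V^*)A$. For $\omega\in\mathbb R^n$, consider the linear variational inequality
$$-\big(g(x^*)+\omega+G^*(u-x^*)\big)\in N_C(u). \tag{4.2}$$
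The following notion, used in [4], goes back to Robinson [13].

**Definition 4.1** The point $x^*$ is a *regular solution* if there are neighborhoods $U$ of $x^*$ and $W$ of $0$ such that, for each $\omega\in W$, problem (4.2) has exactly one solution $x(\omega)$ in $U$, and $x(\cdot)$ is Lipschitz on $W$ with some constant $L^*>0$.

By (2.1), $x(0)=x^*$. The assumptions made in [4] are:

- (A1) $z^k\to x^*$;
- (A2) $V_k\to V^*$;
- (A3) $S_k\to0$;
- (A4) $P_Q(Ax^k)-P_Q(Ax^*)-V_kA(x^k-x^*)=o(\delta_k)$.

The first lemma is an instance of the familiar principle that regularity implies an error bound.

**Lemma 4.2** *If $x^*$ is a regular solution and (A2) and (A4) hold, then*
$$\delta_k=O(\|r^k\|). \tag{4.3}$$

*Proof* Put $h(u)=g(u)-g(x^*)-G^*(u-x^*)$. Since $x^k-r^k=P_C(x^k-g(x^k))$, we have $r^k-g(x^k)\in N_C(x^k-r^k)$. This says that $x^k-r^k$ solves (4.2) for
$$\omega^k=h(x^k)+(G^*-I)r^k .$$
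As $\omega^k\to0$ and $x^k-r^k\to x^*$, regularity gives
$$x^k-r^k=x(\omega^k)\quad\text{for large }k. \tag{4.4}$$
By (A2) and (A4), $h(x^k)=-A^T[P_Q(Ax^k)-P_Q(Ax^*)-V^*A(x^k-x^*)]=o(\delta_k)$. Hence
$$\delta_k\le\|r^k\|+L^*\|\omega^k\|\le(1+L^*\|G^*-I\|)\|r^k\|+o(\delta_k),$$
which proves (4.3). □

**Lemma 4.3** *If (4.3) and (A3) hold, then the test (3.3) holds for all large $k$, and $\delta_{k+1}=o(\delta_k)$.*

*Proof* By (A3) and (4.1), the numbers $\mu_k$, $\rho_kM_k$ and $\varepsilon_k=\|A\|^2S_k^{1-t}$ tend to zero. Let $\{u^k\}$ be any sequence with $u^k-x^k=O(\delta_k)$. By (4.3) and $t<1$, we have $\|A(u^k-x^k)\|\le\|r^k\|^t$ for large $k$. For these $k$, the definition of $S_k$ gives
$$\|E_k(u^k)\|\le\|A\|^2S_k\|u^k-x^k\|\le\varepsilon_k\mu_k\|u^k-x^k\|. \tag{4.5}$$
We now omit the index $k$ and use (3.7) twice.

*Take $u=x^*$.* Since $\nu\in N_C(w)$ and $-g(x^*)\in N_C(x^*)$, and $G$ is positive semidefinite,
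$$0\ge\langle g(x^*)+\nu,x^*-w\rangle\ge\mu\|x^*-w\|^2+\langle\mu(x-x^*)+E(x^*)+b,\;x^*-w\rangle .$$
Estimate (4.5) applies to $x^*$, so $\|x^*-w\|\le(1+\varepsilon)\delta+\rho\|x-w\|$. The triangle inequality now gives
$$\|x-w\|\le\frac{2+\varepsilon}{1-\rho}\,\delta=O(\delta).$$

*Take $u=w$.* By the last bound, (4.5) also applies to $w$. Hence the test (3.6) holds once $\varepsilon\le1-\eta$. Then $y=w$, and (3.7) gives
$$\hat p=g(w)+\nu=\mu(x-w)+E(w)+b=\mu(x-w)+o(\mu\delta).$$
In particular, $\hat p=O(\mu\delta)=o(\delta)$. By Step 4, $\hat x-w$ is the shortest vector of the form $x-w-s\hat p$ with $s\in\mathbb R$. Since $w\in C$, taking $s=1/\mu$ gives (compare [4, Lemma 4.3])
$$\|x^{k+1}-w\|\le\|\hat x-w\|\le\|x-w-\hat p/\mu\|=o(\delta).$$

Finally, Proposition 2.3 and the Lipschitz continuity of $g$ give
$$\|r^{k+1}\|\le(2+\|A\|^2)\|x^{k+1}-w\|+\|\hat p\|=o(\delta_k).$$
By (4.3) at index $k+1$, we conclude that $\delta_{k+1}=o(\delta_k)$. □

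The two lemmas yield Theorem 4.5 of [4], without its hypothesis (A1).

**Theorem 4.4** *Suppose $X^*\ne\emptyset$, and let $\{x^k\}$ be generated by Algorithm 3.1 with the choices (4.1). If its limit $x^*$ is a regular solution and (A2), (A3) and (A4) hold, then*
$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=0 .$$

*Proof* Combine Lemmas 4.2 and 4.3. □

Corollaries 4.7 and 4.9 of [4] are special cases. The former assumes that $G^*$ is positive definite, which implies regularity. The latter adds hypotheses that serve only to secure (A1).

The rest of this section is not needed for Theorem 4.4. It records two further consequences of Lemma 4.3. The first assumes neither that $x^*$ is regular nor that it is isolated.

**Corollary 4.5** *Suppose $X^*\ne\emptyset$ and the parameters satisfy (4.1). If (A3) holds and $\operatorname{dist}(x^k,X^*)=O(\|r^k\|)$, then $\{x^k\}$ converges superlinearly to $x^*$.*

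*Proof* We use a standard property of Fejér monotone sequences [14]. For $u\in X^*$, Theorem 3.6 gives $\|x^*-u\|\le\|x^k-u\|$. Hence $\delta_k\le2\operatorname{dist}(x^k,X^*)$, so (4.3) holds and Lemma 4.3 applies. □

**Remark 4.6** Assumption (A4) can also be omitted from Theorem 4.4, by a fixed point argument in the manner of [13]. Let $x^*$ be regular and assume (A2) and (A3). Relation (4.4) still holds, since its proof did not use (A4).

Put $\kappa=2+L^*\|G^*-I\|$, and let $B_k$ be the closed ball with center $x^k$ and radius $\kappa\|r^k\|$. For large $k$ we have $h(B_k)\subseteq W$ and $\kappa\|A\|\|r^k\|\le\|r^k\|^t$. Thus, for large $k$ and all $u\in B_k$,
$$\|h(u)-h(x^k)\|\le\big(\|A\|^2S_k+\|G_k-G^*\|\big)\kappa\|r^k\|\le\|r^k\|/L^* .$$
By (4.4),
$$\|x(h(u))-x^k\|\le\|r^k\|+L^*\|h(u)-\omega^k\|\le\kappa\|r^k\| .$$
So the continuous map $u\mapsto x(h(u))$ sends $B_k$ into itself, and it has a fixed point $u$ by Brouwer's theorem. For $\omega=h(u)$, inclusion (4.2) reads $-g(u)\in N_C(u)$, so $u\in X^*$. Therefore $\operatorname{dist}(x^k,X^*)\le\kappa\|r^k\|$, and Corollary 4.5 applies.

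## 5 Concluding remarks

With $X^*\ne\emptyset$ and the parameters (4.1), two properties suffice for the superlinear rate of the Newton projection method: the error bound (4.3) and assumption (A3). Regularity, (A2) and (A4) enter only as a way of verifying the bound, and (A1) plays no role.

Assumption (A3) is retained in all our rate statements. It holds if $P_Q$ is continuously differentiable near $Ax^*$, and we make no claim about the rate when it fails. Since the algorithm is unchanged, we report no new numerical experiments.
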